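# Sharp Last-Iterate Rates for Douglas–Rachford Splitting in Optimal Transport and Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Douglas–Rachford (DR) method for optimal transport (OT) is credited with an iteration complexity of $O(1/\epsilon)$. That bound concerns an average of the iterates, which the method never forms. For the last iterate, which it returns, general theory gives only $O(1/\epsilon^2)$.

We determine the worst-case rate of the last iterate for every separable convex objective under linear constraints. Let $R$ be the initial distance to the fixed points and $\chi$ the Stewart–Todd condition number of the constraint matrix. With any constant penalty parameter, the residual at iteration $k>k_0=2\chi^2(1+\ln\chi)$ is at most $R/(k-k_0)$. Plain DR therefore matches the guarantee of Halpern acceleration, including its constant, after a delay that depends on the matrix alone. The constant is sharp for every matrix, and so is the leading term of the delay.

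Under an error bound with constant $c$, the usual factor $c^2$ in the linear rate improves to $2c+\chi^2$. For $n\times n$ transport, the last iterate is $\epsilon$-accurate after $O(n/\epsilon+n^3\log n)$ iterations, for all marginals and normalized costs. The rate bounds extend to ADMM and the primal-dual hybrid gradient method (PDHG).

## 1 Introduction

Given a cost matrix $C\in\mathbb R_+^{m\times n}$ and probability vectors $p$ and $q$, the discrete OT problem is

$$
\underset{X\ge 0}{\text{minimize}}\ \ \langle C,X\rangle\quad\text{subject to}\quad X\mathbf 1_n=p,\quad X^\top\mathbf 1_m=q. \tag{1}
$$

Mai, Lindbäck and Johansson [1] showed that DR splitting for (1) can be run with a single matrix variable, at the per-iteration cost of Sinkhorn's method. Their algorithm, DROT, tests the residuals of its current iterate and returns that iterate. Its memory footprint and the sparsity of its output both depend on this design.

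Their two theorems do not give a uniform $O(1/\epsilon)$ bound for this output. The sublinear rate is for the ergodic average. The linear rate involves the square of an error-bound constant, and this constant is unbounded as $(C,p,q)$ varies in a fixed dimension.

The same gap exists for ADMM and PDHG on linear programs, where it motivates averaging, anchoring and restarts. This paper shows that the disadvantage of the last iterate is a transient, and that the constraint matrix determines its length.

### 1.1 Related work

**Last-iterate rates.** The DR residual is at most $R/\sqrt{k+1}$ [2, 3]. The exponent cannot be improved in general [4]. A similar separation between last and averaged iterates holds for saddle-point problems [5]. Chen et al. [6] recently ruled out a uniform $O(1/k)$ residual bound for ADMM, using instances that depend on the horizon. Sharp last-iterate objective bounds are known when one term is smooth [7], which excludes (1).

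**Anchoring and restarts.** Halpern's iteration attains the residual $R/(k+1)$ [8, 9]. No deterministic method does better over all firmly nonexpansive maps [10]. For linear programs, Applegate et al. [11] showed that restarts reduce the dependence on the error-bound constant from quadratic to linear. They also showed that the last iterate has quadratic dependence on bilinear problems. For OT with rational data, Lu and Yang [12] bound the identification phase of restarted PDHG by $\tilde O((m+n)^{3.5})$ times a precision parameter. Lindbäck et al. [13] prove finite identification and local linear convergence of DR for regularized OT.

**Matrix condition numbers.** The number $\chi$, usually written $\bar\chi$, was studied by Stewart [14] and Todd [15] and used by Vavasis and Ye [16]. Cole et al. [17] designed a first-order method with variable fixing whose complexity is governed by a related circuit imbalance measure. Our subject is the unmodified splitting iteration.

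**Tools from earlier work.** Lemma 1 is a form of the classical proximity argument [18, 19]. Our Lyapunov function has the shape used for proximal and gradient methods in convex minimization [20, 21]. The lower bounds use the known drifting and spiralling regimes of DR [22, 23].

### 1.2 Contributions

The main observation is that every DR step is an exact subgradient of the duality gap, taken at a point within $\chi$ step lengths of the new iterate. It leads to the following results.

- We prove the last-iterate bound $R/(k-k_0)$, uniformly over separable objectives, right-hand sides and penalty parameters (Theorem 1). To our knowledge, no uniform $O(1/k)$ bound was known even for OT.
- We replace $c^2$ by $2c+\chi^2$ in the linear rate. On each instance, we determine the worst-case time to halve the distance to the solutions, up to a factor of four and an additive $k_0$ (Theorem 2).
- For DROT, we give explicit bounds on accuracy, support identification and linear convergence, without nondegeneracy assumptions (Theorem 3).
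- We extend the rates to ADMM and PDHG (Theorem 4).
- We give matching lower bounds, attained by linear programs, for every constraint matrix (Theorem 5).

These results concern the splitting methods as they are used. They do not improve the best known running time for solving (1) by an arbitrary algorithm.

## 2 Background

**Notation.** Norms are Euclidean, with transport matrices identified with vectors. Linear maps carry the operator norm. We fix a subspace $W$ with $\{0\}\ne W\ne\mathbb R^d$. The orthogonal projections onto $W$ and $W^\perp$ are $\Pi$ and $\Pi^\perp$. For a set $B$ of coordinates, $\mathbb R^B$ is the space of vectors supported on $B$, and $P_B$ is the orthogonal projection onto it.

**Separable problems and OT.** We consider

$$
\text{minimize}\ \ f(x)=\sum_{i=1}^d f_i(x_i)\quad\text{subject to}\quad x\in\mathcal X=\bar x+W, \tag{2}
$$

where each $f_i$ is proper, closed and convex. A linear program in standard form has $f$ linear on the nonnegative orthant and $+\infty$ elsewhere. For OT, $W$ consists of the matrices with zero row and column sums, and $W^\perp$ of the matrices $U_{ij}=\mu_i+\nu_j$. Adding capacities or entrywise convex regularizers does not change $W$.

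**Douglas–Rachford splitting.** For $\rho>0$, the iteration [24] is

$$
x_{k+1}=\operatorname{prox}_{\rho f}(y_k),\qquad y_{k+1}=T(y_k)=y_k+\mathsf P_{\mathcal X}(2x_{k+1}-y_k)-x_{k+1}, \tag{3}
$$

where $\mathsf P_{\mathcal X}$ projects onto $\mathcal X$. For OT, this is DROT, with $X_{k+1}=[Y_k-\rho C]_+$. We assume that the set $\mathcal G^\star$ of fixed points is nonempty, and write

$$
v_k=y_k-y_{k+1},\qquad r_k=\|v_k\|,\qquad R=\operatorname{dist}(y_0,\mathcal G^\star).
$$

All three stopping quantities of DROT are bounded by multiples of $r_k$ [1, Appendix A.2].

In the general analysis we translate so that $\bar x=0$, and absorb $\rho$ into $f$. Each $y$ then splits as $y=x+u$, where $x=\operatorname{prox}_f(y)$ and $u\in\partial f(x)$. In these terms,

$$
T(y)=\Pi x+\Pi^\perp u,\qquad v:=y-T(y)=\Pi^\perp x+\Pi u. \tag{4}
$$

For any two points $y,y'$, it follows that

$$
\langle v,T(y)\rangle=\langle x,u\rangle,\qquad \langle v-v',T(y)-T(y')\rangle=\langle x-x',u-u'\rangle\ge0. \tag{5}
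$$

**The condition number.** Let $V$ be a subspace. A set $B$ is *independent* for $V$ if $V\cap\mathbb R^B=\{0\}$. It is a *basis* if $V\oplus\mathbb R^B=\mathbb R^d$. Every independent set extends to a basis.

For a basis $B$ of $W$, let $Q_B$ be the projection onto $\mathbb R^B$ along $W$, and define

$$
\chi=\max_B\|Q_B\|\ge1.
$$

If $W=\ker A$ and $A$ has full row rank, then $\chi=\max_B\|A_B^{-1}A\|$.

The bases of $W^\perp$ are the complements of the bases of $W$, with projections $I-Q_B^\top$. A nontrivial projection and its complement have equal norms [25]. Thus $W^\perp$ has the same $\chi$. Since $h=Q_B\Pi^\perp h$ for $h\in\mathbb R^B$, we obtain, for both $V=W$ and $V=W^\perp$,

$$
\|h\|\le\chi\operatorname{dist}(h,V)\quad\text{if the support of $h$ is independent for $V$.} \tag{6}
$$

For any set $B$, put $\lambda(B)=\min\{\|P_BU\|^2:U\in W^\perp,\ \|U\|=1\}$. When $B$ is a basis of $W$, the map $Q_B^\top$ projects onto $W^\perp$ along $\mathbb R^{B^c}$. The shortest preimage of $U\in W^\perp$ is then $P_BU$, so

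$$
\chi^{-2}=\min\{\lambda(B):B\text{ is a basis of }W\}. \tag{7}
$$

**Lemma 1.** *Let $V$ be a subspace and $h$ a vector. There is an $h'\in h+V$, lying coordinatewise between $0$ and $h$, that is a convex combination of vectors in $h+V$ whose supports are independent for $V$.*

*Proof.* Let $h'$ be the shortest vector of $h+V$ that lies between $0$ and $h$. Let $\mathcal K$ be the cone of vectors that vanish where $h'$ vanishes and weakly share its signs elsewhere. If $V\cap\mathcal K$ contained some $w\ne0$, then $h'-tw$ would be a shorter admissible vector for small $t>0$.

Hence the polyhedron $(h+V)\cap\mathcal K$ is bounded, and $h'$ is a convex combination of its vertices. A vertex has independent support, since otherwise it could be perturbed in two opposite directions within the polyhedron. ∎

## 3 Douglas–Rachford splitting as a descent method

### 3.1 Derivation of the potential

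Let $F_f(x,u)=f(x)+f^*(u)-\langle x,u\rangle\ge0$ be the Fenchel–Young gap. The duality gap of (2) is the closed convex function

$$
\Phi(w)=f(\Pi w)+f^*(\Pi^\perp w)=F_f(\Pi w,\Pi^\perp w).
$$

By (4), it vanishes exactly on $\mathcal G^\star$. The DR iterates are generally infeasible, so $\Phi(y_k)$ may be infinite. We work instead with

$$
\psi_k=\inf_w\big\{\Phi(w)-\langle v_k,w-y_{k+1}\rangle\big\}. \tag{8}
$$

**Lemma 2.** *We have $\psi_k\ge0$. The infimum in (8) is attained at a point $\hat y_k$ with*

$$
\|\hat y_k-y_{k+1}\|\le\sqrt{\chi^2-1}\;r_k.
$$

*In particular, $v_k\in\partial\Phi(\hat y_k)$.*

*Proof.* Split $y_k=x+u$ as in (4). Write $w=a+b$ with $a\in W$ and $b\in W^\perp$. By (4) and (5),

$$
\langle v_k,w\rangle=\langle a,u\rangle+\langle x,b\rangle,\qquad \langle v_k,y_{k+1}\rangle=\langle x,u\rangle=f(x)+f^*(u).
$$

Therefore

$$
\Phi(w)-\langle v_k,w-y_{k+1}\rangle=F_f(a,u)+F_f(x,b)\ge0. \tag{9}
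$$

The function $F_f(\cdot,u)$ is a sum of univariate convex functions, and the $i$th is minimized at $x_i$. Moving coordinates towards $x$ cannot increase it.

Apply Lemma 1 and (6) to $h=a-x$ and $V=W$. The point $a'=x+h'$ lies in $W$ and satisfies $F_f(a',u)\le F_f(a,u)$ and $\|a'-x\|\le\chi\|\Pi^\perp x\|$. By Pythagoras,

$$
\|a'-\Pi x\|^2\le(\chi^2-1)\|\Pi^\perp x\|^2.
$$

Since $f^*$ is also separable, the same argument gives $b'\in W^\perp$ with $F_f(x,b')\le F_f(x,b)$ and

$$
\|b'-\Pi^\perp u\|^2\le(\chi^2-1)\|\Pi u\|^2.
$$

Adding these bounds and using (4) gives $\|a'+b'-y_{k+1}\|^2\le(\chi^2-1)r_k^2$. The infimum can thus be restricted to this ball, where it is attained by lower semicontinuity. ∎

Applying (5) to $y_{k-1}$ and $y_k$ gives $\langle v_{k-1}-v_k,v_k\rangle\ge0$, or equivalently

$$
\|v_{k-1}-v_k\|^2\le r_{k-1}^2-r_k^2. \tag{10}
$$

Thus the step can turn only by becoming shorter. The next lemma shows that, when it does not turn, $\psi_k$ falls by $r_k^2$.

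**Lemma 3.** *For $y^\star\in\mathcal G^\star$ and $k\ge0$,*

$$
\psi_k\le\langle v_k,y_{k+1}-y^\star\rangle,\qquad \|y_{k+1}-y^\star\|^2\le\|y_k-y^\star\|^2-r_k^2-2\psi_k. \tag{11}
$$

*For $k\ge1$ and $0<t\le1$,*

$$
2\psi_k\le2\psi_{k-1}-(2-t)r_k^2+\frac{\chi^2}{t}\big(r_{k-1}^2-r_k^2\big). \tag{12}
$$

*Proof.* Taking $w=y^\star$ in (8) gives the first inequality. Expanding $\|(y_{k+1}-y^\star)+v_k\|^2$ gives the second.

Next take $w=\hat y_{k-1}$ in (8), and substitute $\Phi(\hat y_{k-1})=\psi_{k-1}+\langle v_{k-1},\hat y_{k-1}-y_k\rangle$. This yields

$$
\psi_k\le\psi_{k-1}-r_k^2+\langle v_{k-1}-v_k,\hat y_{k-1}-y_k\rangle.
$$

Put $\Delta=r_{k-1}^2-r_k^2$. By Lemma 2 and (10), twice the inner product is at most

$$
2r_{k-1}\sqrt{(\chi^2-1)\Delta}\le t(r_k^2+\Delta)+\frac{\chi^2-1}{t}\Delta\le tr_k^2+\frac{\chi^2}{t}\Delta.\qquad∎
$$

For OT, the potential has a direct meaning. Let $S=[C-Y_k/\rho]_+$ be the current dual slack. In the original coordinates, (9) gives

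$$
\psi_k=\rho\min_{X\text{ feasible for (1)}}\langle S,X\rangle+\rho\min_{U\in W^\perp,\ U\le C}\langle C-U,X_{k+1}\rangle. \tag{13}
$$

The first term measures how far $S$ is from being complementary to a feasible plan. The second measures the suboptimality of $X_{k+1}$ for its own marginals.

### 3.2 Convergence rates

From now on,

$$
k_0=2\chi^2(1+\ln\chi).
$$

The remaining proofs are in the appendices.

**Theorem 1 (Sublinear rate).** *For every problem (2), every $\rho>0$ and every $y_0$, the iterates (3) satisfy*

$$
r_k\le\frac{R}{k-k_0}\qquad\text{for }k>k_0. \tag{14}
$$

*They also satisfy*

$$
r_k\le\frac{R}{\sqrt{(k+1)\big(1+k/(2\chi^2)\big)}}\le\frac{\sqrt2\,\chi R}{k+1}\qquad\text{for }k\ge0, \tag{15}
$$

$$
r_k\le\frac{R}{\chi\sqrt{(1+\chi^{-2})^{k+1}-1}}\qquad\text{for }0\le k\le2\chi^2\ln\chi. \tag{16}
$$

No smoothness, strong convexity or polyhedrality is assumed. By (14), the residual is at most $\epsilon$ once $k\ge R/\epsilon+k_0$. The corresponding guarantee for Halpern's iteration is $k+1\ge R/\epsilon$.

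**Theorem 2 (Linear rate).**

*(a) Suppose that $\operatorname{dist}(y_{k+1},\mathcal G^\star)\le c\,r_k$ for all $k$. Then*

$$
r_k\le R\Big(1+\frac1{2c+\chi^2}\Big)^{-k/2}.
$$

*(b) Fix an instance and a radius $D>0$. Let $c_D$ be the supremum of $\operatorname{dist}(y,\mathcal G^\star)/\|y-T(y)\|$ over all $y$ with $0<\operatorname{dist}(y,\mathcal G^\star)\le D$. If $k\ge2c_D+k_0$, then $k$ iterations at least halve the distance to $\mathcal G^\star$ from every such starting point. If $k<c_D/2$, they fail to do so from some such point.*

The hypothesis in (a) is the error bound established for DROT in [1]. The contraction obtained there is $(1+c^{-2})^{-k/2}$. Part (a) gives a quadratic improvement when the poor conditioning comes from the objective or the right-hand side. This is consistent with the bilinear lower bound of [11], in which $c$ is itself a condition number of the matrix.

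Lemma 2 also describes the long-term trajectory.

**Proposition 1.** *Let $j>k_0+1$. Put $\tilde y_j=y_j$ and $\tilde y_{k+1}=\operatorname{prox}_\Phi(\tilde y_k)$. Then*

$$
\sup_{k\ge j}\|y_k-\tilde y_k\|\le\frac{\chi R}{\sqrt{j-1-k_0}}.
$$

The map $\operatorname{prox}_\Phi$ takes independent proximal steps on the primal and dual problems. For OT, its primal step projects $X-\rho C$ onto the transport polytope, which is itself a quadratically regularized OT problem. DROT eventually tracks this much more expensive method for all remaining time.

### 3.3 Consequences for DROT

**Theorem 3.** *Let $\ell=\min(m,n)\ge2$. The OT constraints satisfy*

$$
\tfrac16mn(\ell+1)\le\chi^2\le mn(2\ell-1). \tag{17}
$$

*Let $C\in[0,1]^{m\times n}$, and run DROT from $Y_0=pq^\top$ with $\rho=1/\sqrt{mn}$.*

*(a) Let $X^\star$ be optimal. For $k>k_0$, the iterate $X=X_{k+1}$ satisfies*

$$
\max\Big\{|\langle C,X-X^\star\rangle|,\ \|X\mathbf 1_n-p\|_1+\|X^\top\mathbf 1_m-q\|_1\Big\}\le\frac{5\sqrt{mn}}{k-k_0}.
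$$

*(b) Suppose that $N_1p$, $N_1q$ and $N_2C$ are integral, for positive integers $N_1,N_2$. Put*

$$
k_1=\Big\lceil k_0+4\sqrt{mn}\max\{N_1,N_2\sqrt\ell\}\Big\rceil.
$$

*For every $k\ge k_1$, the support of $X_{k+1}$ carries a feasible plan, and every feasible plan on that support is optimal. Moreover,*

$$
\operatorname{dist}(Y_{k+1},\mathcal G^\star)\le2(1+\chi^{-2})^{-(k-k_1)/2}.
$$

For $m=n$, these are the initialization and the penalty used in the accuracy experiments of [1]. Part (a) then gives $O(n/\epsilon+n^3\log n)$ iterations for the plan that DROT returns. Part (b) gives distance $\epsilon$ after

$$
O\big(nN_1+n^{3/2}N_2+n^3\log(n/\epsilon)\big)
$$

iterations, with no unspecified error-bound constant.

### 3.4 ADMM and PDHG

Consider minimizing $f(x)+g(Kx)$, where $K\ne0$ and both $f$ and $g$ are separable, proper, closed and convex. The optimality operator is

$$
\mathcal F(x,\mu)=\big(\partial f(x)+K^\top\mu,\ \partial g^*(\mu)-Kx\big).
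$$

Let $H$ be the largest norm of the inverse of a nonsingular square submatrix of $K$.

**Theorem 4.** *Suppose that $\mathcal F$ has a zero. Let $M$ be symmetric positive semidefinite, and let $(y_k)$ satisfy*

$$
M(y_k-y_{k+1})\in\mathcal F(y_{k+1}). \tag{18}
$$

*Then Theorems 1 and 2(a) hold with $\chi^2=1+\|M\|^2H^2$ and $\mathcal G^\star=\mathcal F^{-1}(0)$, where residuals and distances are measured in $\|w\|_M=\langle w,Mw\rangle^{1/2}$. In particular,*

$$
\operatorname{dist}\big(0,\mathcal F(y_{k+1})\big)\le\frac{\|M\|^{1/2}R}{k-k_0}\qquad\text{for }k>k_0,
$$

*with Euclidean distance on the left.*

Appendix B writes PDHG and two-block ADMM in the form (18). It also shows how to include a nonseparable convex quadratic term, whose matrix then enters $H$.

## 4 Worst-case instances

Let $\mathcal R_k(W)$ be the supremum of $r_k/R$ over all problems (2) with subspace $W$, all $\rho>0$ and all $y_0\notin\mathcal G^\star$.

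**Theorem 5 (Lower bounds).** *For every $W$ and every $k\ge0$,*

$$
\mathcal R_k(W)\ge\max\Big\{\frac1{k+\chi},\ \frac1\chi(1-\chi^{-2})^{k/2}\Big\}.
$$

*For the OT subspace, also $\mathcal R_k(W)\ge1/(5\sqrt{k+1})$ whenever $k+1\le\chi^2$. For any prescribed $\rho$, the instances can be taken to be linear programs. For the OT subspace, they are instances of (1).*

Together with (14), this gives

$$
\frac1{k+\chi}\le\mathcal R_k(W)\le\frac1{k-k_0}\qquad(k>k_0).
$$

Hence $k\,\mathcal R_k(W)\to1$ for every constraint matrix.

The bounds also locate the onset of this rate. Take $k=\lfloor\gamma\chi^2\ln\chi\rfloor$ with $\gamma>0$ fixed, along any sequence of subspaces with $\chi\to\infty$. Theorems 1 and 5 give

$$
\begin{aligned}
&\mathcal R_k=(1+o(1))\,\chi^{-1-\gamma/2},\quad\text{so }k\,\mathcal R_k\to\infty, &&\text{if }\gamma<2,\\
&1-o(1)\le k\,\mathcal R_k\le\frac{\gamma}{\gamma-2}+o(1), &&\text{if }\gamma>2.
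\end{aligned}
$$

The leading term $2\chi^2\ln\chi$ of the delay therefore cannot be reduced.

For $n\times n$ transport, the worst case over data and starting points has three regimes. It is $\Theta(k^{-1/2})$ up to $\chi^2=\Theta(n^3)$ iterations. It then decreases exponentially until about $2\chi^2\ln\chi$ iterations, and afterwards approaches $1/k$.

Separability is needed. If $W$ is a line in $\mathbb R^2$ and $f$ is the indicator of a line at angle $\theta$ to it, then $r_k=R\sin\theta\cos^k\theta$ [23]. Taking $\theta=k^{-1/2}$ rules out a uniform $O(1/k)$ bound.

## 5 Conclusions

On separable problems with linear constraints, DR splitting behaves as a proximal method for the duality gap, with an error controlled by the constraint matrix. This establishes the $O(1/\epsilon)$ complexity of DROT for its actual output. It also shows that plain DR attains the Halpern guarantee, and a linear dependence on the error-bound constant, after an additive delay.

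The delay is polynomial for OT, but it can be very large for general matrices. By Theorem 5, it is a property of the method and cannot be removed by a better analysis. The exact worst case near the threshold $k=2\chi^2\ln\chi$ remains open.

## A Proofs of convergence rates

Write $\kappa=\chi^2$, so that $k_0=\kappa\ln\kappa+2\kappa$. All three bounds of Theorem 1 come from one Lyapunov inequality.

**Lemma 4.** *Let $\alpha_{-1}=\beta_{-1}=0$ and $t_{-1}=1$. For $k\ge0$, suppose that $0<\kappa\alpha_k\le\beta_k$, and put $t_k=\kappa\alpha_k/\beta_k$. Suppose also that*

$$
0\le\alpha_k-\alpha_{k-1}\le1,\qquad \beta_k-\beta_{k-1}\le1+(2-t_{k-1})\alpha_{k-1}. \tag{19}
$$

*Then $r_k^2\le R^2/\beta_k$ for all $k\ge0$.*

*Proof.* Fix $y^\star\in\mathcal G^\star$ and define

$$
L_k=\|y_{k+1}-y^\star\|^2+2\alpha_k\psi_k+\beta_kr_k^2.
$$

Since $\alpha_0,\beta_0\le1$, inequality (11) gives $L_0\le\|y_0-y^\star\|^2$.

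For $k\ge1$, multiply (12) with $t=t_{k-1}$ by $\alpha_{k-1}$, and add the second inequality of (11). Since $\kappa\alpha_{k-1}/t_{k-1}=\beta_{k-1}$, the terms in $r_{k-1}^2$ cancel, leaving

$$
L_k-L_{k-1}\le2(\alpha_k-\alpha_{k-1}-1)\psi_k+\big(\beta_k-\beta_{k-1}-1-(2-t_{k-1})\alpha_{k-1}\big)r_k^2\le0.
$$

As $\psi_k\ge0$, we get $\beta_kr_k^2\le L_k\le\|y_0-y^\star\|^2$. Take the infimum over $y^\star$. ∎

Because $t_{k-1}\le1$, the second condition in (19) holds whenever $\beta_k-\beta_{k-1}\le1+\alpha_{k-1}$.

### A.1 Proof of Theorem 1

First take

$$
\alpha_k=\frac{k+1}{\kappa},\qquad \beta_k=(k+1)\Big(1+\frac{k}{2\kappa}\Big).
$$

Then $\kappa\alpha_k\le\beta_k$ and $\beta_k-\beta_{k-1}=1+\alpha_{k-1}$. Lemma 4 gives (15).

For the other two bounds, take

$$
\alpha_k=\alpha_{k-1}+\min\Big\{1,\frac{1+\alpha_{k-1}}\kappa\Big\},\qquad
\beta_k=\begin{cases}\kappa\alpha_k,&\alpha_k\le4\kappa,\\(\alpha_k-2\kappa)^2,&\alpha_k\ge4\kappa.\end{cases}
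$$

The identity $(\alpha-2\kappa)^2-\kappa\alpha=(\alpha-\kappa)(\alpha-4\kappa)$ shows that $\beta_k\ge\kappa\alpha_k$ always. It also shows that $\beta_k\ge(\alpha_k-2\kappa)^2$ whenever $\alpha_k\ge\kappa$.

We check the second condition of (19) in three cases, writing $\alpha=\alpha_{k-1}$.

- If $\alpha_k\le4\kappa$, then $\beta_k-\beta_{k-1}=\kappa(\alpha_k-\alpha)\le1+\alpha$.
- If $\alpha\ge4\kappa$, then $\beta_k-\beta_{k-1}=1+2\alpha-4\kappa$, while $t_{k-1}\alpha=\kappa\alpha^2/(\alpha-2\kappa)^2\le4\kappa$.
- Otherwise $\alpha=4\kappa-\delta$ with $0<\delta<1$, and

$$
\beta_k-\beta_{k-1}\le(2\kappa+1-\delta)^2-\kappa(4\kappa-\delta)=4\kappa-3\kappa\delta+(1-\delta)^2\le1+\alpha.
$$

Thus Lemma 4 applies. As long as $(1+1/\kappa)^k\le\kappa$, the recursion gives

$$
1+\alpha_k=(1+1/\kappa)^{k+1}.
$$

This covers every $k\le\kappa\ln\kappa$. Together with $\beta_k\ge\kappa\alpha_k$, it proves (16).

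Let $j\ge0$ be the least integer with $(1+1/\kappa)^j\ge\kappa$. Since $\ln(1+1/\kappa)\ge1/(\kappa+\tfrac12)$,

$$
j\le(\kappa+\tfrac12)\ln\kappa+1\le\kappa\ln\kappa+\kappa.
$$

We have $1+\alpha_{j-1}\ge\kappa$, so all later increments of $\alpha$ equal one. For $k>k_0$, it follows that

$$
\alpha_k-2\kappa\ge k-j-\kappa\ge k-k_0>0.
$$

Hence $\beta_k\ge(k-k_0)^2$, which proves (14). ∎

### A.2 Proof of Theorem 2

(a) Put $E_k=2\psi_k+\kappa r_k^2$. Inequality (12) with $t=1$ reads $E_k+r_k^2\le E_{k-1}$. By (11) and the error bound,

$$
\psi_k\le r_k\operatorname{dist}(y_{k+1},\mathcal G^\star)\le c\,r_k^2.
$$

Thus $E_k\le(2c+\kappa)r_k^2$, and

$$
\Big(1+\frac1{2c+\kappa}\Big)E_k\le E_{k-1}.
$$

Finally, $\kappa r_k^2\le E_k$, and (11) gives $E_0\le\kappa(2\psi_0+r_0^2)\le\kappa R^2$.

(b) The distance to $\mathcal G^\star$ is nonincreasing by (11). For $k\ge2c_D+k_0$, inequality (14) therefore gives

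$$
\operatorname{dist}(y_k,\mathcal G^\star)\le c_Dr_k\le R/2.
$$

If $k<c_D/2$, choose an admissible $y_0$ with $R>2kr_0$. The residuals are nonincreasing by (10), so $\operatorname{dist}(y_k,\mathcal G^\star)\ge R-kr_0>R/2$. ∎

### A.3 Proof of Proposition 1

Put $\tilde v_k=\tilde y_k-\tilde y_{k+1}\in\partial\Phi(\tilde y_{k+1})$ and $\delta_k=y_k-\tilde y_k$. Monotonicity of $\partial\Phi$ and Lemma 2 give

$$
\langle v_k-\tilde v_k,\delta_{k+1}\rangle\ge\langle v_k-\tilde v_k,y_{k+1}-\hat y_k\rangle\ge-\chi r_k\|v_k-\tilde v_k\|.
$$

Since $\delta_k=\delta_{k+1}+v_k-\tilde v_k$,

$$
\|\delta_{k+1}\|^2\le\|\delta_k\|^2-\|v_k-\tilde v_k\|^2+2\chi r_k\|v_k-\tilde v_k\|\le\|\delta_k\|^2+\chi^2r_k^2.
$$

Now $\delta_j=0$, and (14) gives $\sum_{k\ge j}r_k^2\le R^2/(j-1-k_0)$. ∎

### A.4 Proof of Theorem 3

**The condition number.** The bases of $W$ are the spanning trees of the complete bipartite graph on rows and columns. For $U\in W^\perp$, each $U_{ij}$ is the alternating sum of the entries on the tree path from $i$ to $j$. This path has at most $2\ell-1$ edges, so $U_{ij}^2\le(2\ell-1)\|P_BU\|^2$. Summing over $(i,j)$ and using (7) gives the upper bound in (17).

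For the lower bound, assume $m\le n$, and define $U_{ij}=\mu_i+\nu_j$ with $\mu_i=2i$. Join each column $j<m$ to rows $j$ and $j+1$, and set $\nu_j=-(2j+1)$. Join the remaining columns to row $m$, with $\nu_j=-2m$. For this spanning tree,

$$
\|P_BU\|^2=2(m-1),\qquad \|U\|^2\ge n\sum_i(\mu_i-\bar\mu)^2=\frac{nm(m^2-1)}3,
$$

where $\bar\mu$ is the mean of the $\mu_i$. This proves (17).

**The initial distance.** Choose optimal potentials with $\mu_i=\min_j(C_{ij}-\nu_j)$ and $\nu_j=\min_i(C_{ij}-\mu_i)$. Put $U^\star_{ij}=\mu_i+\nu_j\le C_{ij}\le1$. Each row of $U^\star$ has a nonnegative entry, and $|\nu_j-\nu_{j'}|\le1$. Hence $|U^\star_{ij}|\le1$, and $u^\star=\rho U^\star$ has norm at most one.

The point $Y^\star=X^\star+u^\star$ is fixed. Since $pq^\top-X^\star$ lies in $W$,

$$
R^2\le\|Y_0-Y^\star\|^2=\|pq^\top-X^\star\|^2+\|u^\star\|^2\le3.
$$

**Part (a).** Put $X=X_{k+1}$, $S=[C-Y_k/\rho]_+$ and $u=Y_k-X=\rho(C-S)$. Then $\langle S,X\rangle=0$, and (4) gives

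$$
r_k^2=\|\Pi^\perp(X-X^\star)\|^2+\|\Pi u\|^2.
$$

The marginal errors of $X$ are the row and column sums of $\Pi^\perp(X-X^\star)$. By Cauchy–Schwarz,

$$
\|X\mathbf 1_n-p\|_1+\|X^\top\mathbf 1_m-q\|_1\le2\sqrt{mn}\,r_k. \tag{20}
$$

Complementarity at $X^\star$ and at $X$ gives

$$
\langle u^\star,X-X^\star\rangle\le\rho\langle C,X-X^\star\rangle\le\langle u,X-X^\star\rangle.
$$

The left side has absolute value at most $r_k$. By (5), the right side exceeds it by $\langle v_k,Y_{k+1}-Y^\star\rangle\le\sqrt3\,r_k$. Therefore

$$
|\langle C,X-X^\star\rangle|\le(1+\sqrt3)\sqrt{mn}\,r_k.
$$

Substituting $r_k\le\sqrt3/(k-k_0)$ here and in (20) proves (a).

**Part (b).** For $k\ge k_1$, inequality (14) gives

$$
2\sqrt{mn}\,r_k<1/N_1,\qquad \sqrt{2\ell}\,r_k/\rho<1/N_2.
$$

Let $I$ be a set of rows, and let $J$ be its set of neighbours in the support of $X$. By (20), $\sum_{i\in I}p_i-\sum_{j\in J}q_j<1/N_1$. This difference is a multiple of $1/N_1$, so it is nonpositive. By the supply–demand form of Hall's theorem, the support of $X$ carries a feasible plan.

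Next, every nonnegative matrix $X'$ supported on $\{S=0\}$ is optimal for its own marginals. Otherwise it has an improving cycle $\Gamma\in W$. This matrix has at most $2\ell$ nonzero entries, all equal to $\pm1$, and is negative only on the support of $X'$. Integrality gives $\langle C,\Gamma\rangle\le-1/N_2$. But

$$
\langle C,\Gamma\rangle=\langle S,\Gamma\rangle+\langle\Pi u,\Gamma\rangle/\rho\ge-\sqrt{2\ell}\,r_k/\rho>-1/N_2,
$$

a contradiction. This proves the assertions about the support.

Both minima in (13) now vanish, the second by linear programming duality applied to $X$. Thus $\psi_k=0$.

Write the minimizer in Lemma 2 as $\hat X+\rho\hat U$. The plan $\hat X$ is feasible and supported on $\{S=0\}$, so it is optimal. The matrix $\hat U$ is dual feasible and equals $C$ on the support of $X$. That support carries a feasible plan, so $\hat U$ is dual optimal. Hence $\hat X+\rho\hat U\in\mathcal G^\star$, and

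$$
\operatorname{dist}(Y_{k+1},\mathcal G^\star)\le\chi r_k.
$$

For $k>k_1$, inequality (12) with $t=1$ gives $(1+\kappa)r_k^2\le\kappa r_{k-1}^2$. Finally, (15) and $k_1\ge2\chi^2$ give $\chi r_{k_1}\le\sqrt{3/2}<2$. ∎

## B ADMM and PDHG

### B.1 Proof of Theorem 4

Lemma 3 and the proofs of Theorems 1 and 2(a) use only three facts: inequality (10), Lemma 2, and the vanishing of $\Phi$ on $\mathcal G^\star$. Those arguments remain valid for a positive semidefinite inner product. We verify the three facts for $\langle\cdot,M\cdot\rangle$ and

$$
\Phi(x,\mu)=f(x)+g(Kx)+f^*(-K^\top\mu)+g^*(\mu).
$$

This duality gap vanishes at the zeros of $\mathcal F$. Monotonicity of $\mathcal F$ gives $\langle v_{k-1}-v_k,Mv_k\rangle\ge0$, which is (10). It remains to prove Lemma 2.

Write $y_{k+1}=(x,\mu)$ and $Mv_k=(\xi,\zeta)$. By (18),

$$
u:=\xi-K^\top\mu\in\partial f(x),\qquad z:=\zeta+Kx\in\partial g^*(\mu).
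$$

For $w=(x',\mu')$, expanding the Fenchel–Young gaps gives

$$
\begin{aligned}
\Phi(w)-\langle Mv_k,w-y_{k+1}\rangle={}&\big[F_f(x',u)+F_g(Kx',\mu)\big]\\
&+\big[F_f(x,-K^\top\mu')+F_g(z,\mu')\big]\ge0.
\end{aligned}
$$

The first bracket is a separable convex function of $(x',Kx')$, minimized coordinatewise at $(x,z)$. Apply Lemma 1 to $h=(x'-x,Kx'-z)$, with $V$ the graph of $K$. The elements $(h_1,h_2)$ of $h+V$ are the solutions of $Kh_1-h_2=\zeta$.

Suppose that such a solution has independent support. Extend the support to a column basis of $[K\ \ {-I}]$. Then either $h_1=0$, or $h_1$ is supported on a set $J$ and equals $K_{IJ}^{-1}\zeta_I$ there, for a nonsingular square submatrix $K_{IJ}$. In both cases $\|h_1\|\le H\|\zeta\|$, and convex combinations preserve this bound.

We can therefore replace $x'$ by a point within $H\|\zeta\|$ of $x$ without increasing the first bracket. The same argument with $-K^\top$ replaces $\mu'$ by a point within $H\|\xi\|$ of $\mu$ without increasing the second.

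By lower semicontinuity, a minimizer $\hat y_k$ exists with $\|\hat y_k-y_{k+1}\|\le H\|Mv_k\|$. Since $\|w\|_M\le\|M\|^{1/2}\|w\|$ and $\|Mv_k\|\le\|M\|^{1/2}\|v_k\|_M$,

$$
\|\hat y_k-y_{k+1}\|_M\le\|M\|H\,\|v_k\|_M.
$$

This is Lemma 2 with $\chi^2-1=\|M\|^2H^2$. The last assertion of the theorem follows from (14), (18) and the bound on $\|Mv_k\|$. ∎

### B.2 The methods in proximal form

**PDHG.** The updates [26] are

$$
x^+=\operatorname{prox}_{\tau f}(x-\tau K^\top\mu),\qquad \mu^+=\operatorname{prox}_{\sigma g^*}\big(\mu+\sigma K(2x^+-x)\big).
$$

As observed in [27], they satisfy (18) with

$$
M=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix}.
$$

This matrix is positive semidefinite when $\tau\sigma\|K\|^2\le1$.

**ADMM.** For minimizing $f_1(x_1)+f_2(x_2)$ subject to $A_1x_1+A_2x_2=b$, with $f_1,f_2$ separable, take $K=[A_1\ A_2]$ and let $g$ be the indicator of $\{b\}$. Group the ADMM updates with penalty $\rho$ in the order $x_2,\mu,x_1$. Put

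$$
e=A_1(x_1-x_1^+)+(\mu-\mu^+)/\rho.
$$

The optimality conditions of the updates are

$$
\rho A_1^\top e\in\partial f_1(x_1^+)+A_1^\top\mu^+,\qquad 0\in\partial f_2(x_2^+)+A_2^\top\mu^+,\qquad e=b-Kx^+.
$$

This is (18) with $\|(x_1,x_2,\mu)\|_M^2=\|\rho A_1x_1+\mu\|^2/\rho$.

**Quadratic terms.** Suppose that $f$ is separable apart from a term $\frac12\|Gx\|^2$. Append the rows of $G$ to $K$, and move the squares into $g$. Set the new multipliers equal to $Gx$, and pad $M$ with zeros. The same iterates then satisfy (18) for a separable problem.

## C Proof of Theorem 5

In each example, $f(x)=\langle c,x\rangle$ on the nonnegative orthant and $\mathcal X=x^\star+W$. Here $c\ge0$, and $x^\star$ is a probability vector. For the OT subspace, these are instances of (1).

**A drifting trajectory.** Choose a coordinate vector $e_i$ with $w=\Pi e_i\ne0$. Then $w_i=\|w\|^2>0$, and (6) for $W^\perp$ gives $1\le\chi\|w\|$. Let $x^\star$ vanish at $i$ and be positive elsewhere. Set $\rho c=\eta e_i$ with $\eta>0$, so that $x^\star$ is a fixed point.

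For small enough $\eta$, the points $x^\star+j\eta w$ with $0\le j\le k$ are nonnegative. Start from $y_0=x^\star+k\eta w+\eta e_i$. By (4), for $0\le j\le k$,

$$
y_j=x^\star+(k-j)\eta w+\eta e_i,\qquad v_j=\eta w.
$$

Consequently,

$$
R^2\le\eta^2\big((k^2+2k)\|w\|^2+1\big)\le(k+\chi)^2r_k^2.
$$

**A spiralling trajectory.** Let $B$ be any set with $\lambda(B)=\sin^2\theta\in(0,1)$, where $0<\theta<\pi/2$. Let $x^\star$ have support $B$, and let $c$ equal zero on $B$ and one elsewhere. For all sufficiently small $h$,

$$
T(x^\star+h)=x^\star+Lh,\qquad L=\Pi P_B+\Pi^\perp P_{B^c}.
$$

A unit minimizer $U$ in the definition of $\lambda(B)$ satisfies $\Pi^\perp P_BU=\sin^2\theta\,U$. The vectors $a=P_BU/\sin\theta$ and $b=P_{B^c}U/\cos\theta$ are orthonormal. They satisfy $\Pi^\perp a=\sin\theta\,U$ and $\Pi^\perp b=\cos\theta\,U$, so

$$
La=\cos\theta\,(\cos\theta\,a-\sin\theta\,b),\qquad Lb=\cos\theta\,(\sin\theta\,a+\cos\theta\,b).
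$$

On their span, $L$ scales all lengths by $\cos\theta$, and $I-L$ scales them by $\sin\theta$. Starting from $x^\star+h$ with a small nonzero $h$ in this plane gives

$$
r_k/R\ge\sqrt{\lambda(B)}\,\big(1-\lambda(B)\big)^{k/2}. \tag{21}
$$

If $\chi>1$, then (7) provides a basis with $\lambda(B)=\chi^{-2}$, which proves the second lower bound. If $\chi=1$, that bound follows from the first.

**Short horizons for OT.** Let $B$ be the edge set of a connected spanning subgraph of the complete bipartite graph, with at least one edge missing. Some row $i$ and column $j$ are then at distance three. Every $U\in W^\perp$ satisfies $U_{ij}^2\le3\|P_BU\|^2$, so adding $(i,j)$ multiplies $\lambda(B)$ by at most four.

Start from a tree with $\lambda(B)=\chi^{-2}$ and add such edges one at a time. The complete graph has $\lambda(B)=1$. Stop at the first set with $\lambda(B)\ge1/(8(k+1))$. We have $\chi^2\ge k+1$ by assumption and $\chi^2\ge2$ by (17), so

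$$
\lambda(B)\le\max\Big\{\chi^{-2},\frac1{2(k+1)}\Big\}\le\min\Big\{\frac12,\frac1{k+1}\Big\}.
$$

Hence $(1-\lambda(B))^k\ge1/\mathrm e$, and (21) gives

$$
\frac{r_k}{R}\ge\frac1{\sqrt{8\mathrm e(k+1)}}\ge\frac1{5\sqrt{k+1}}.\qquad∎
$$
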